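\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}
\begin{center}
{\large\bf Joint mean and autocovariance structures for multivariate count time series}

\medskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An integer-valued variable can have every mean only if its variance is at least $1/4$. We find the counterpart of this bound for a whole $d$-variate time series. For a spectral density matrix $F$, let $S(F)$ be the infimum, over filters with integer coefficients, of the generalized one-step prediction variance per coordinate. If $S(F)>c_d$, every mean sequence can be combined with $F$ in an integer-valued series. If $S(F)<1/(2\pi e)$, almost none can. The constant $c_d$ is optimal. We identify it with a lattice covering constant, so that known lattice theorems give $c_d=1/4$ for $d\le7$ and $c_d<1.3$ for all $d$. Under a regularity condition that covers vector ARMA and fractionally integrated spectra, the series can be taken nonnegative whenever the means exceed a bound depending only on $F$. For a vector ARMA spectrum and a constant mean it can also be taken strictly stationary and ergodic. The main tool is a min--max theorem: after an invertible integer filter, the innovation covariance matrix alone determines $S(F)$ to any prescribed accuracy.

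\medskip\noindent{\bf Keywords:} Count time series, Mean-variance structure, Random rounding operator, Spectral density, Vector ARMA, Wold decomposition
\end{abstract}

\section{Introduction}

In a Gaussian time series, any mean sequence may be paired with any autocovariance function. Regression effects, serial dependence and cross-dependence can therefore be specified one at a time. Liu \& Yuan (2024) sought the same freedom for counts. Their RRC-GARCH model starts from the inequality
\begin{equation}\label{floor}
\var(X)\ge R(EX),\qquad R(x)=(x-\lfloor x\rfloor)(1-x+\lfloor x\rfloor),
\end{equation}
which holds for every integer-valued $X$ and is attained by random rounding (Liu \& Yuan, 2013). Since $\max R=1/4$, a variance can be chosen without regard to the mean only if it is at least $1/4$.

Inequality (\ref{floor}) concerns one variable at one time. This paper asks what replaces it when there are several series and the covariances at all lags are prescribed. Call a $d\times d$ matrix $\Sigma$ \emph{free} if, for every $\mu\in\R^d$, some $\Z^d$-valued random vector has mean $\mu$ and covariance matrix $\Sigma$. Call a spectral density \emph{free} if, for every sequence $(\mu_t)_{t\in\Z}$, some $\Z^d$-valued series has these means and the corresponding autocovariances.

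Work on count series has mostly proceeded model by model. Examples are Poisson autoregressions (Fokianos et al., 2020), latent Gaussian models (Jia et al., 2023; D\"uker et al., 2023) and rounded univariate ARMA models (Wei\ss\ \& Zhu, 2024). Fokianos (2021) reviews the multivariate models. Kong \& Lund (2023) point out that the Gaussian existence theorem fails for Poisson margins, and Borichev et al.\ (2018) show that a spectral gap forces a stationary integer-valued series to be periodic. In statistical mechanics, (\ref{floor}) is Yamada's (1961) necessary condition for realizing prescribed correlations; see Kuna et al.\ (2007). We know of no earlier criterion for freeness of a spectral density matrix.

Every integer combination of the coordinates obeys (\ref{floor}). Several combinations taken together obey a further constraint, of the type used for covering radii by Kannan \& Lov\'asz (1988).

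\begin{proposition}\label{volume}
(Volume bound) Let $\Sigma\succeq0$ and let $K\in\Z^{k\times d}$ have rank $k$. The means of all $\Z^d$-valued vectors with covariance matrix $\Sigma$ lie in a closed $\Z^d$-periodic set whose part in $[0,1]^d$ has volume at most $\{(2\pi e)^k\det(K\Sigma K^\T)\}^{1/2}$.
\end{proposition}

This suggests the index
\begin{equation}\label{s}
s(\Sigma)=\inf\bigl\{\det(K\Sigma K^\T)^{1/k}:\ 1\le k\le d,\ K\in\Z^{k\times d}\text{ of rank }k\bigr\}.
\end{equation}
It is monotone and homogeneous of degree one in $\Sigma$, and $s(I)=1$. A free matrix has $s(\Sigma)\ge1/(2\pi e)$. Section 3 defines a spectral version $S(F)$, in which $K$ is an integer filter. Our results are as follows.
\begin{itemize}
\item[(a)] A spectral density $F$ is free if $S(F)>c_d$ and is not free if $S(F)<1/(2\pi e)$. The optimal constant $c_d$ is the same as for a single $d$-dimensional vector. It equals $1/4$ for $d\le7$ and is below $1.3$ for every $d$.
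\item[(b)] The index $S(F)$ is the supremum of $s(\cdot)$ over the innovation covariance matrices obtainable by invertible integer filtering. This min--max theorem reduces the problem for a series to one rounding step at a time.
\item[(c)] If $S(F)>c_d$, $F$ satisfies the regularity condition (C) below, and the means exceed a bound depending only on $F$, the series can be taken nonnegative.
\item[(d)] Every causal vector ARMA autocovariance function with $S(F)>c_d$ belongs to a strictly stationary ergodic count series with any sufficiently large mean. The coefficients may have any signs. Liu \& Yuan (2024) obtain the ARMA structure for $d=1$ and nonnegative coefficients.
\end{itemize}
The evaluations of $c_d$ rest on lattice theorems of Shapira \& Weiss (2016) and Letwin et al.\ (2026). The main new step is (b).

Section 2 treats a single vector and Section 3 treats time series. Section 4 gives an example, and Section 5 states what is left unsettled. All proofs are in Section S1 of the Supplementary Material at the end of the paper.

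\section{Background and the multivariate rounding operator}

\subsection{Lattices}

For a lattice $L$ in a Euclidean space, let $D(L)$ be the Gram determinant of a basis. Let $\rad(L)$ be its covering radius, the largest distance to $L$ from a point of its span. A sublattice is \emph{primitive} if it contains every point of $L$ in its span. The \emph{quotient} by a primitive sublattice is the projection of $L$ orthogonally to it. The lattice is \emph{stable} if $D(L)=1$ and $D(L')\ge1$ for all sublattices $L'$. Put
\[
\tau_k=\sup\{\rad(L)^2/k:\ L\text{ stable of rank }k\}.
\]
We use the following known facts. The first two go back to Stuhler (1976) and Grayson (1984); see also Regev \& Stephens-Davidowitz (2024).
\begin{itemize}
\item[(L1)] Every lattice has a chain $0=L_0\subset\dots\subset L_m=L$ of primitive sublattices such that each $L_j/L_{j-1}$, of rank $k_j$ say, is a multiple of a stable lattice and $D(L_j/L_{j-1})^{1/k_j}$ increases with $j$. Duals and orthogonal sums of stable lattices are stable.
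\item[(L2)] If the subspaces $V$ and $V'$ are spanned by points of $L$, then
\[
D(L\cap(V+V'))\,D(L\cap V\cap V')\le D(L\cap V)\,D(L\cap V').
\]
\item[(L3)] $\tau_k=1/4$ for $k\le7$ (Shapira \& Weiss, 2016).
\item[(L4)] The function $f(x)=\sum_{v\in L}e^{-|x+v|^2/2}$ satisfies $f(x)^2f(y)^2\le f(0)^2f(x+y)f(x-y)$ (Regev \& Stephens-Davidowitz, 2017).
\end{itemize}

The next statement is the log-concave lattice lift of Letwin et al.\ (2026), in the form needed here. We do not claim it as new. A proof is included so that the constant can be checked.

\begin{proposition}\label{lift}
If $s(\Sigma_0)>e/(2\pi)$, there is a smooth, positive, even function $w$ on $\R^d$ such that, for all $x$,
\[
\sum_{v\in\Z^d}w(x+v)=1\quad\text{and}\quad-\nabla^2\log w(x)\succeq\Sigma_0^{-1}.
\]
\end{proposition}

\subsection{Rounding a vector}

Let $s(\Sigma)>3e/(2\pi)$ and take $w$ from Proposition \ref{lift} with $\Sigma_0=\Sigma/3$. Then $w$ is a probability density. By the inequality of Brascamp \& Lieb (1976), any density with $-\nabla^2\log w\succeq\Sigma_0^{-1}$ has covariance matrix $C_w\preceq\Sigma_0$. Let $W_1,W_2\sim w$ and $G\sim N(0,\Sigma-3C_w)$ be independent. Define $\odot_\Sigma(\mu)\in\Z^d$ by
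\begin{equation}\label{round}
T=\mu+G+W_1+W_2,\qquad \mathbb{P}\{\odot_\Sigma(\mu)=v\mid G,W_1,W_2\}=w(v-T).
\end{equation}

\begin{proposition}\label{operator}
If $s(\Sigma)>3e/(2\pi)$, then $X=\odot_\Sigma(\mu)$ has mean $\mu$ and covariance matrix $\Sigma$, and $Ee^{\theta^\T(X-\mu)}\le e^{2\theta^\T\Sigma\theta}$ for all $\theta\in\R^d$.
\end{proposition}

\begin{remark}
For $d=1$ and $w$ uniform on $[-1/2,1/2)$, dropping $G$ and $W_2$ in (\ref{round}) gives the first-order operator of Liu \& Yuan (2013). Adding a second copy of the noise, so that the variance no longer depends on $\mu$, is the triangular dither of quantization theory (Gray \& Stockham, 1993; see Zamir \& Feder, 1996, for lattice dither). The factor $3$ also appears in Magazinov's (2020) bound for the covering radius.
\end{remark}

Let $c_d$ be the infimum of all $c$ such that every $d\times d$ matrix with $s(\Sigma)>c$ is free.

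\begin{theorem}\label{constant}
We have $c_d=\max_{k\le d}\tau_k$. Moreover, $c_d=1/4$ for $d\le7$, and $1/4\le c_d\le3e/(2\pi)<1.3$ for every $d$.
\end{theorem}

To obtain counts, the rounding error must be bounded.

\begin{theorem}\label{margin}
If $s(\Sigma)\ge2$, then for every $\mu\in\R^d$ there is a $\Z^d$-valued vector $X$ with mean $\mu$ and covariance matrix $\Sigma$ such that
\[
|X_j-\mu_j|\le b_j:=14\{\Sigma_{jj}\log(2d)\}^{1/2},\qquad j=1,\dots,d.
\]
In particular, $X$ is a count vector when $\mu_j\ge b_j$ for all $j$. For this last conclusion, the factor $\{\log(2d)\}^{1/2}$ cannot be replaced by one of smaller order.
\end{theorem}

\begin{remark}
(Conditional models) Let $\mu_t$ and $h_t\succeq0$ be any functions of the past, and let $H_t=H_0+h_t$ with $s(H_0)\ge2$. Suppose that $\mu_{tj}\ge14\{H_{t,jj}\log(2d)\}^{1/2}$ always holds. Applying Theorem \ref{margin} recursively from fixed initial values gives a count series with conditional mean $\mu_t$ and conditional covariance matrix $H_t$. This is a matrix form of the structure $R(\mu_t)+h_t$ of Liu \& Yuan (2024).
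\end{remark}

\begin{remark}
(Scalar checks do not suffice) By the Minkowski--Hlawka theorem, there are matrices with $a\Sigma a^\T\ge1/4$ for all nonzero integer rows $a$, but $\det(\Sigma)^{1/d}=O(1/d)$. Every integer combination then satisfies (\ref{floor}) for every mean. Yet Proposition \ref{volume} shows that, for large $d$, only a vanishing fraction of means is possible.
\end{remark}

\section{Prediction, autocovariance structure, stationarity and ergodicity}

Write $dm=d\omega/(2\pi)$ on the circle of frequencies. A spectral density is an integrable $d\times d$ matrix function $F\succeq0$ with $F(-\omega)=\overline{F(\omega)}$. Its autocovariances are $\Gamma(h)=\int e^{ih\omega}F\,dm$. Let $\Gamma_n$ be the $nd\times nd$ covariance matrix of $n$ consecutive observations. Let $\Sigma(F)$ be the innovation covariance matrix, that is, the covariance matrix of the error of one-step linear prediction from the infinite past. We use two classical facts (Wiener \& Masani, 1957). First,
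\begin{equation}\label{szego}
\det\Sigma(F)=\exp\int\log\det F\,dm=\lim_{n\to\infty}(\det\Gamma_n)^{1/n}.
\end{equation}
Second, if this number is positive, then $F$ has the Wold factorization
\begin{equation}\label{wold}
F=\Psi\,\Sigma(F)\,\Psi^*,\qquad\Psi(z)=I+\sum_{j\ge1}\Psi_jz^j,\qquad\sum_j\|\Psi_j\|^2<\infty,
\end{equation}
with real $\Psi_j$, and $\Psi$ is a polynomial when $F$ is a trigonometric polynomial. Functions of $z$ are evaluated at $z=e^{-i\omega}$, and $B$ denotes the backshift operator.

\subsection{Prediction after integer filtering}

An \emph{integer filter} is a matrix $K\in\Z[z]^{k\times d}$ of rank $k\ge1$ over $\Q(z)$. If $X_t$ is integer-valued with spectral density $F$, then $K(B)X_t$ is integer-valued with spectral density $KFK^*$. Define
\begin{equation}\label{S}
S(F)=\inf_K\ \exp\Bigl\{\frac1k\int\log\det(KFK^*)\,dm\Bigr\}.
\end{equation}
By (\ref{szego}), the expression being minimized is the generalized prediction variance of $K(B)X_t$ per coordinate.

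A \emph{unimodular filter} is a $d\times d$ matrix $U$ such that $U$ and $U^{-1}$ both have entries in $\Z[z,z^{-1}]$. It maps the set of $\Z^d$-valued sequences onto itself. It preserves $\det\Sigma(F)$, but it can change $s(\Sigma(F))$ greatly.

\begin{theorem}\label{minmax}
(Min--max theorem) For every spectral density $F$,
\[
S(F)=\inf_{n\ge1}s(\Gamma_n)=\sup_{U\ {\rm unimodular}}s\bigl(\Sigma(UFU^*)\bigr).
\]
\end{theorem}

\begin{remark}
The proof gives an algorithm. Fix $0<c<S(F)$. Whenever some integer combinations of the current series have generalized prediction variance below $c$ per coordinate, advance those combinations by one time step. If $n$ such steps can be made, then
\[
n\log\{S(F)/c\}<\log\det\Gamma_n-n\log\det\Sigma(F).
\]
The right side is $o(n)$, so the algorithm stops. The argument is in the spirit of lattice basis reduction (Lenstra et al., 1982) and of determinant proofs of rationality for integer power series (Cantor, 1963).
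\end{remark}

\subsection{Autocovariance structure}

\begin{theorem}\label{main}
Let $F$ be any $d\times d$ spectral density.
\begin{itemize}
\item[1.] If $S(F)>c_d$, then for every sequence $(\mu_t)_{t\in\Z}$ in $\R^d$ there is a $\Z^d$-valued series with $EX_t=\mu_t$ and $\cov(X_{t+h},X_t)=\Gamma(h)$ for all $t$ and $h$.
\item[2.] Part 1 is false for every constant smaller than $c_d$.
\item[3.] Suppose $S(F)<1/(2\pi e)$. Let the $\mu_t$ be i.i.d., with fractional parts having an almost everywhere positive density on $[0,1]^d$. Then, with probability one, no series as in part 1 exists for the realized sequence $(\mu_t)$.
\end{itemize}
\end{theorem}

\begin{remark}
For $d=1$, Jensen's formula gives $\int\log|K|^2dm\ge0$, so $S(F)=\exp\int\log F\,dm$ is the innovation variance. No filter is then needed, and the construction is rounding with error feedback, known in signal processing as noise shaping.
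\end{remark}

\subsection{Nonnegativity, stationarity and ergodicity}

Applying Theorem \ref{margin} to $\Gamma_n$ would require means that grow with $n$. Theorem \ref{minmax} gives a bound that holds for all times, under the following condition.
\begin{itemize}
\item[(C)] $F$ is continuous and positive definite outside a finite set $\mathcal N$ of frequencies. Near $\mathcal N$, $F(\omega)\succeq\kappa\dist(\omega,\mathcal N)^\alpha I$ for some $\kappa,\alpha>0$.
\end{itemize}
Condition (C) holds for every causal vector ARMA spectrum with $\det F\not\equiv0$, including those with moving-average unit roots. It also holds for their stationary fractionally integrated versions.

\begin{theorem}\label{counts}
Suppose that $S(F)>c_d$ and (C) holds. There is a finite $b$, depending only on $F$, with the following properties.
\begin{itemize}
\item[1.] For every mean sequence, the series in Theorem \ref{main} can be chosen with $|X_{tj}-\mu_{tj}|\le b$ for all $t$ and $j$. It is a count series if all $\mu_{tj}\ge b$.
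\item[2.] If the mean is constant, this series can also be chosen strictly stationary.
\item[3.] If, in addition, $F$ is a causal vector ARMA spectrum, it can be chosen strictly stationary and ergodic.
\end{itemize}
\end{theorem}

\section{An example}

Let $\varepsilon_t$ and $\delta_t$ be independent standard white noises, and let $F_\theta$ be the spectral density of
\[
\xi_{1t}=100\,\varepsilon_t,\qquad\xi_{2t}=\theta\,\xi_{1,t-1}+0.01\,\delta_t.
\]
For every $\theta$ we have $\Sigma(F_\theta)={\rm diag}(10^4,10^{-4})$, which is not free.

If $\theta=7/5$, then $5\xi_{2t}-7\xi_{1,t-1}$ has variance $0.0025<1/(2\pi e)$. By Theorem \ref{main}, almost no mean sequence can be combined with $F_\theta$.

Now let $\theta=\sqrt2$ and advance the second coordinate. The series $(\xi_{1t},\xi_{2,t+1})$ is white noise, and its covariance matrix has determinant $1$. For integers $p$ and $q\ne0$, the bound $|p^2-2q^2|\ge1$ gives $|q|\,|p+\sqrt2q|\ge1/4$. Hence
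\[
\var(p\xi_{1t}+q\xi_{2,t+1})=10^4(p+\sqrt2q)^2+10^{-4}q^2\ge2|q|\,|p+\sqrt2q|\ge1/2.
\]
For $q=0$ and $p\neq0$ the variance is at least $10^4$. Thus $S(F_\theta)\ge1/2>c_2$ by Theorem \ref{minmax}. By Theorem \ref{counts}, $F_\theta$ is the spectral density of a count series with any sufficiently large means. So the innovation covariance matrix alone does not decide the question.

\section{Discussion}

Up to a factor that depends on neither the dimension nor the memory of the series, the index $S(F)$ decides whether the mean of an integer-valued series can be modeled separately from its autocovariances.

Several points are not settled here. The index gives no verdict between $1/(2\pi e)$ and $c_d$. By Theorem \ref{constant}, the equality $c_d=1/4$ for all $d$ is equivalent to the covering bound for stable lattices proposed by Shapira \& Weiss (2016), which we do not prove. A spectrum that is not free may still be compatible with special means, such as integer ones. Finally, the results on counts require large means, and the bound $b$ in Theorem \ref{counts} is not explicit.

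\section*{Supplementary Material}
\subsection*{S1\quad Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

We use one matrix fact repeatedly. Let $P$ and $Q$ be positive definite and let $A$ have full row rank $r$. By eigenvalue interlacing, $\det(APA^*)/\det(AQA^*)$ lies between the product of the $r$ smallest and the product of the $r$ largest eigenvalues of $Q^{-1}P$. In particular,
\begin{equation}\label{ratio}
P\preceq Q\quad\Longrightarrow\quad\frac{\det(APA^*)}{\det(AQA^*)}\ge\frac{\det P}{\det Q}.
\end{equation}

\subsubsection*{Proof of Proposition \ref{volume}}
Put $H_\epsilon=K\Sigma K^\T+\epsilon I$. If $X$ has mean $\mu$ and covariance matrix $\Sigma$, then $E(KX-K\mu)^\T H_\epsilon^{-1}(KX-K\mu)\le k$. Hence $K\mu\in\Z^k+\mathcal E_\epsilon$, where $\mathcal E_\epsilon=\{x:x^\T H_\epsilon^{-1}x\le k\}$. This condition defines a closed periodic set of $\mu$.

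If $\mu$ is uniform on $[0,1]^d$, then $K\mu$ is uniform modulo $\Z^k$. So the condition has probability at most ${\rm vol}(\mathcal E_\epsilon)$. On $\mathcal E_\epsilon$ the $N(0,H_\epsilon)$ density is at least $\{(2\pi e)^k\det H_\epsilon\}^{-1/2}$, which gives ${\rm vol}(\mathcal E_\epsilon)\le\{(2\pi e)^k\det H_\epsilon\}^{1/2}$. Intersect over $\epsilon>0$.\eop

\subsubsection*{Proof of Proposition \ref{lift}}
Change coordinates so that $\Sigma_0$ becomes $I$ and $\Z^d$ becomes $L=\Sigma_0^{-1/2}\Z^d$. A quotient of $L$ of rank $k$ has Gram determinant $1/\det(K\Sigma_0K^\T)$ for some integer $K$ of rank $k$. So every nonzero quotient, including $L$, has Gram determinant below $(2\pi/e)^k$. This property passes to quotients, and we argue by induction on the rank.

For $M\succeq0$ let $q_M(v)=\sup_y(2y^\T v-y^\T My)$. This equals $v^\T M^{-1}v$ on the range of $M$ and $+\infty$ elsewhere. Put
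\[
\Theta(M)=\sum_{v\in L}e^{-q_M(v)/2},\qquad\Phi(M)=\log\Theta(M)-\tfrac12\tr M.
\]
Each term of $\Theta$ is upper semicontinuous in $M$, and is at most $e^{-|v|^2/(2r)}$ when $\|M\|\le r$. Hence $\Phi$ is upper semicontinuous and $\Theta(M)=O(1+\|M\|^{d/2})$, so $\Phi$ attains its maximum. Poisson summation gives $\Theta(I)\ge(2\pi)^{d/2}D(L)^{-1/2}>e^{d/2}$, so the maximum is positive.

Let $M$ be a maximizer, and let $\mathcal V$ be the span of the points of $L$ in the range of $M$. Then $\mathcal V\ne0$, because $\Theta(M)>1$. Let $M'$ have range $\mathcal V$ and satisfy $q_{M'}=q_M$ on $\mathcal V$. Then $q_{M'}\ge q_M$ everywhere, so $M'\preceq M$, while $\Theta(M')=\Theta(M)$. We may therefore assume that $M$ has range $\mathcal V$.

Work inside $\mathcal V$ and put $Q=M^{-1}$. Let $C$ be the covariance matrix of the law on $L\cap\mathcal V$ proportional to $e^{-v^\T Qv/2}$. The gradient of $\Phi$ with respect to $Q$ is $(Q^{-2}-C)/2$, so $QCQ=I$. Define
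\[
f(x)=\sum_{v\in L\cap\mathcal V}e^{-(x+v)^\T Q(x+v)/2},\qquad w_1(x)=e^{-x^\T Qx/2}/f(x).
\]
The translates of $w_1$ by $L\cap\mathcal V$ sum to $1$. Apply (L4) in the inner product $Q$, take logarithms and let $y\to0$. This gives $\nabla^2\log f(x)\succeq\nabla^2\log f(0)=QCQ-Q$. Therefore $-\nabla^2\log w_1\succeq QCQ=I$.

If $\mathcal V=\R^d$, we are done. Otherwise the induction hypothesis gives a function $w_2$ on $\mathcal V^\perp$ for the quotient $L/(L\cap\mathcal V)$. Put $w(x_1+x_2)=w_1(x_1)w_2(x_2)$ for $x_1\in\mathcal V$ and $x_2\in\mathcal V^\perp$. Then $-\nabla^2\log w\succeq I$. Summing first within each coset of $L\cap\mathcal V$, and then over the cosets, gives $\sum_{v\in L}w(x+v)=1$.\eop

\subsubsection*{Proof of Proposition \ref{operator}}
Since the translates of $w$ sum to $1$, each of $W_1$ and $W_2$ is uniform modulo $\Z^d$. So $T$ modulo $\Z^d$ is uniform, independent of $(G,W_1)$, and independent of $(G,W_2)$.

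Put $W_3=X-T$. Its law given $(G,W_1,W_2)$ depends only on $T$ modulo $\Z^d$. Hence $W_3$ is independent of $(G,W_1)$ and of $(G,W_2)$. For bounded $g$,
\[
Eg(W_3)=\int_{[0,1]^d}\sum_vw(v-t)g(v-t)\,dt=\int gw,
\]
so $W_3\sim w$. Thus $X-\mu=G+W_1+W_2+W_3$ is a sum of pairwise independent centered vectors, and its covariance matrix is $(\Sigma-3C_w)+3C_w=\Sigma$.

The Brascamp--Lieb bound applies to every exponential tilt of $w$. Hence $Ee^{\theta^\T W_i}\le e^{\theta^\T\Sigma\theta/6}$. By the Cauchy--Schwarz inequality,
\[
Ee^{\theta^\T(X-\mu)}\le\bigl\{Ee^{2\theta^\T(G+W_1+W_2)}\,Ee^{2\theta^\T W_3}\bigr\}^{1/2}\le e^{(1+2/3+1/3)\theta^\T\Sigma\theta}.
\]
This is the stated bound.\eop

\subsubsection*{Proof of Theorem \ref{constant}}
Put $\tau=\max_{k\le d}\tau_k$. For $A\succ0$, let $L_A$ be $\Z^d$ with the inner product $A$. We first show that
\begin{equation}\label{cover}
s(\Sigma)\rad(L_A)^2\le\tau\tr(A\Sigma)\qquad\text{for all }\Sigma\succ0.
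\end{equation}
As in Regev \& Stephens-Davidowitz (2024) and Dadush (2019), we bound the covering radius along the chain (L1). Put $\alpha_j=D(L_j/L_{j-1})^{1/k_j}$. By Pythagoras' theorem,
\[
\rad(L_A)^2\le\sum_j\rad(L_j/L_{j-1})^2\le\tau\sum_jk_j\alpha_j.
\]
Fix $i<m$ and put $r=\sum_{j>i}k_j$. Let the $r$ rows of $K$ be a basis of the integer rows that annihilate $L_i$. Then $\prod_{j>i}\alpha_j^{k_j}=D(L_A/L_i)=1/\det(KA^{-1}K^\T)$. If $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $A\Sigma$, it follows that
\[
\prod_{j>i}\{s(\Sigma)\alpha_j\}^{k_j}\le\frac{\det(K\Sigma K^\T)}{\det(KA^{-1}K^\T)}\le\lambda_1\cdots\lambda_r.
\]
List the numbers $s(\Sigma)\alpha_j$, each $k_j$ times, as $\beta_1\ge\dots\ge\beta_d$. We have shown that $\sum_{l\le r}\log\beta_l\le\sum_{l\le r}\log\lambda_l$ at the ends of the blocks. Within a block the left side is linear in $r$ and the right side is concave, so the inequality holds for all $r$. Summation by parts now gives $\sum_l(\lambda_l-\beta_l)\ge\sum_l\beta_l\log(\lambda_l/\beta_l)\ge0$. This proves (\ref{cover}).

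Let $s(\Sigma)>\tau$, and suppose that no integer vector has mean $\mu$ and covariance matrix $\Sigma$. Then $(0,\Sigma)$ is outside the convex hull of the points $(v-\mu,(v-\mu)(v-\mu)^\T)$, $v\in\Z^d$. By separation there is a nonzero pair $(\ell,A)$, with $A$ symmetric, such that
\[
\ell^\T(v-\mu)+(v-\mu)^\T A(v-\mu)\ge\tr(A\Sigma)\qquad\text{for all }v\in\Z^d.
\]
The left side is bounded below, so $A\succeq0$. Also $A\ne0$, since otherwise $\ell=0$ too. Replace $A$ on the left by $A_\epsilon=A+\epsilon I$ and complete the square. The point $\mu-A_\epsilon^{-1}\ell/2$ then has squared distance at least $\tr(A\Sigma)$ from $L_{A_\epsilon}$. By (\ref{cover}), $s(\Sigma)\tr(A\Sigma)\le\tau\tr(A_\epsilon\Sigma)$, which fails for small $\epsilon$. Hence $c_d\le\tau$.

Conversely, let $A$ be the Gram matrix of a stable lattice $L$ of rank $k\le d$. Put $\Sigma=t\,{\rm diag}(A^{-1},I_{d-k})$. By (L1), $s(\Sigma)=t$. If $\Sigma$ is free, choose the first $k$ means to be the coordinates of a point farthest from $L$. The expected squared distance from this point to the random lattice point is $tk$, so $tk\ge\rad(L)^2$. Hence $c_d\ge\tau_k$. The numerical statements follow from (L3) and Proposition \ref{operator}.\eop

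\subsubsection*{Proof of Theorem \ref{margin}}
For a random vector $X$ write $Z=\Sigma^{-1/2}(X-\mu)$. Let $\mathcal C$ be the set of pairs $(EZ,EZZ^\T-I)$ arising from integer vectors with all $|X_j-\mu_j|\le b_j$. It is compact and convex, and we must show that $0\in\mathcal C$. Let
\[
\mathcal D=\{(a,A):\ |a|\le1/4,\ A=A^\T,\ \|A\|\le1/4\},
\]
where $\|\cdot\|$ is the operator norm.

Fix $(a,A)\in\mathcal D$. Then $\frac{11}{16}I\preceq I+A-aa^\T\preceq\frac54I$, and $2\cdot\frac{11}{16}>3e/(2\pi)$. So Proposition \ref{operator} gives an integer vector with $EZ=a$ and $EZZ^\T=I+A$ such that, for every unit vector $\theta$,
\[
\mathbb{P}\{|\theta^\T(Z-a)|>r\}\le2e^{-r^2/10}.
\]
Integration gives $\{E(\theta^\T Z)^4\}^{1/4}\le400^{1/4}+1/4<5$. Each $(X_j-\mu_j)/\Sigma_{jj}^{1/2}$ has the form $\theta^\T Z$ with $|\theta|=1$. So the event $\mathcal G$ that all $|X_j-\mu_j|\le b_j$ fails with probability
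\[
\delta\le2d\exp\bigl[-\{14\sqrt{\log(2d)}-1/4\}^2/10\bigr]\le(2d)^{-17}<10^{-5}.
\]
Conditioning on $\mathcal G$ changes the mean of any variable by at most $\{\delta/(1-\delta)\}^{1/2}$ times its standard deviation. For $\theta^\T Z$ and $(\theta^\T Z)^2$ the standard deviation is below $25$, so the change is below $1/8$. Hence $\mathcal C$ meets $p+\frac12\mathcal D$ for every $p\in\mathcal D$.

If $0\notin\mathcal C$, some linear functional is positive on $\mathcal C$. Let $p$ minimize it over the symmetric set $\mathcal D$. The functional is then nonpositive on $p+\frac12\mathcal D$, a contradiction.

For the last assertion, let the rows of $A\in\R^{d\times k}$ form a $1/2$-net of the unit sphere, with $d\le5^k$. Put $\Sigma=N^2AA^\T+2I$, so that $s(\Sigma)\ge2$, and $\mu_j=r(N^2+2)^{1/2}=r\Sigma_{jj}^{1/2}$. Suppose that $X\ge0$ has these moments. Write $X-\mu=NA\zeta+\rho$ with $\rho$ orthogonal to the range of $A$. Then $E|\zeta|^2\ge k$ and $E|\rho|^2\le2d$. Some coordinate of $A\zeta$ is at most $-|\zeta|/2$, so $N|\zeta|/2\le r(N^2+2)^{1/2}+|\rho|$. Taking $L^2$ norms shows that, for large $N$, this is impossible if $r<\sqrt k/2$. Finally, $k\ge\log d/\log5$.\eop

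\subsubsection*{Proof of Theorem \ref{minmax}}
Put $s_*=\inf_ns(\Gamma_n)$. If $\int\log\det F\,dm=-\infty$, all three quantities vanish by (\ref{szego}). So assume that the integral is finite. Then every $\Gamma_n$ is positive definite. So is every $\Sigma(UFU^*)$, because $|\det U|=1$ on the unit circle.

Let $\xi_t$ be a centered Gaussian series with spectral density $F$. A \emph{contrast} is a finite sum $\sum_ta_t\xi_t$ with integer rows $a_t$. The contrasts form a group $\Lambda$, on which covariance is an inner product. By definition,
\[
s_*=\inf\{D(L)^{1/r}:\ L\subset\Lambda\text{ a lattice of finite rank }r\ge1\}.
\]
For unimodular $U$, the series $U(B)\xi_t$ has the same contrasts as $\xi_t$, and hence the same $s_*$.

\medskip\noindent\emph{Step 1: $s(\Sigma(UFU^*))\le s_*$.}
It suffices to treat $U=I$. Let $L\subset\Lambda$ have rank $r$, and let $L_t$ consist of its elements that involve only times $\le t$. Taking the coefficient of $\xi_t$ embeds $L_t/L_{t-1}$ in $\Z^d$. Choose a basis of each nonzero image, write it as the rows of $K_t$, and lift it to $L_t$. These groups of contrasts together form a basis of $L$.

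Now $D(L)$ is the product over $t$ of the determinant of the covariance matrix of group $t$ given the earlier groups. Conditioning on all $\xi_u$ with $u<t$ can only reduce this matrix, and gives $K_t\Sigma(F)K_t^\T$. Hence $D(L)\ge s(\Sigma(F))^r$.

\medskip\noindent\emph{Step 2: for $0<c<s_*$, some $U$ has $s(\Sigma(UFU^*))\ge c$.}
Start with $\eta^{(0)}=\xi$. Given a unimodular transform $\eta^{(j)}$ of $\xi$, let $\Sigma_j$ be its innovation covariance matrix. Let $\mathcal H_j$ be the closed linear span of the coordinates of $\eta^{(j)}_t$, $t\le0$. If $s(\Sigma_j)\ge c$, stop.

Otherwise choose an integer matrix $K$ of rank $k_j$ with $\det(K\Sigma_jK^\T)<c^{k_j}$. Replacing its rows by a basis of all integer points in their span does not increase the determinant. We can then complete $K$ to a matrix in $GL_d(\Z)$ by further rows $K'$. Define
\[
\eta^{(j+1)}_t=\begin{pmatrix}K\eta^{(j)}_{t+1}\\ K'\eta^{(j)}_t\end{pmatrix},\qquad\zeta_j=K\eta^{(j)}_1.
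\]
The new series is again a unimodular transform of $\xi$. The space $\mathcal H_{j+1}$ is spanned by $\mathcal H_j$ and the coordinates of $\zeta_j$, and
\[
0<\det\cov(\zeta_j\mid\mathcal H_j)=\det(K\Sigma_jK^\T)<c^{k_j}.
\]

Suppose that $n$ steps have been made. Stack $\zeta_0,\dots,\zeta_{n-1}$ into a vector $\zeta$ of dimension $r=\sum_jk_j\ge n$. Successive conditioning gives $0<\det\cov(\zeta\mid\mathcal H_0)<c^r$.

By induction, $\eta^{(j)}_t$ involves only the $\xi_u$ with $u\le t+j$. So, up to terms in $\mathcal H_0$, the vector $\zeta$ equals $A(\xi_1^\T,\dots,\xi_n^\T)^\T$ for an integer matrix $A$. Let $\Gamma_n'$ be the covariance matrix of $(\xi_1,\dots,\xi_n)$ given $\mathcal H_0$. Then $\Gamma_n'\preceq\Gamma_n$ and $\det\Gamma_n'=\{\det\Sigma(F)\}^n$. Since $A\Gamma_n'A^\T=\cov(\zeta\mid\mathcal H_0)$ is nonsingular, $A$ has rank $r$. By (\ref{ratio}),
\[
c^r>\det(A\Gamma_n'A^\T)\ge\det(A\Gamma_nA^\T)\frac{\det\Gamma_n'}{\det\Gamma_n}\ge s_*^r\,\frac{\{\det\Sigma(F)\}^n}{\det\Gamma_n}.
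\]
Therefore $n\log(s_*/c)<\log\det\Gamma_n-n\log\det\Sigma(F)$. The right side is $o(n)$ by (\ref{szego}), so the procedure stops.

\medskip\noindent\emph{Step 3: $s_*\le S(F)$.}
For an integer filter $K$, the coordinates of $K(B)\xi_t$ at $n$ consecutive times are linearly independent. They generate a lattice $\Lambda_n(K)\subset\Lambda$ of rank $nk$. By (\ref{szego}) applied to $KFK^*$,
\begin{equation}\label{growth}
\frac1n\log D(\Lambda_n(K))\longrightarrow\int\log\det(KFK^*)\,dm.
\end{equation}
Since $D(\Lambda_n(K))\ge s_*^{nk}$, the claim follows.

\medskip\noindent\emph{Step 4: $S(F)\le s_*$.}
Fix $c>s_*$. Identify $\Lambda$ with the rows $\Z[z,z^{-1}]^d$ through $a\mapsto a(B)\xi_0$. For a finite-dimensional rational subspace $V\subset\Q[z,z^{-1}]^d$, put
\[
h(V)=\log D(V\cap\Lambda)-\dim V\cdot\log c,\qquad h(0)=0.
\]
By stationarity $h(zV)=h(V)$. By (L2), $h(V+V')+h(V\cap V')\le h(V)+h(V')$.

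Because $c>s_*$, some $V$ has $h(V)<0$. Choose one of least dimension, and shift it into $\Q[z]^d$. Put $V_n=V+zV+\dots+z^{n-1}V$. The space $z^nV$ contains an element of higher degree than any element of $V_n$. Hence $\dim(V_n\cap z^nV)<\dim V$, and so $h(V_n\cap z^nV)\ge0$. It follows that $h(V_{n+1})\le h(V_n)+h(V)$, and thus
\begin{equation}\label{linear}
h(V_n)\le nh(V).
\end{equation}

Let $k$ be the dimension of the $\Q(z)$-span of $V$, and let $\mathcal M$ be the intersection of this span with $\Z[z]^d$. Then $\mathcal M$ is the kernel of a matrix over $\Z[z]$. This ring is Noetherian of global dimension two, so $\mathcal M$ is finitely generated and projective. Every such module over $\Z[z]$ is free (Seshadri, 1958). Let the $k$ rows of $K$ be a basis of $\mathcal M$.

Each element of $V_n\cap\Lambda$ equals $pK$ with $p\in\Z[z]^k$. Cramer's rule for a nonzero $k\times k$ minor of $K$ shows that $\deg p<n+g$, where $g$ does not depend on $n$. So $V_n\cap\Lambda$ lies in the copy of $\Lambda_{n+g}(K)$ generated by the rows of $z^iK$, $0\le i<n+g$. Also $\dim V_n\ge nk$, because $V$ contains $k$ rows that are independent over $\Q(z)$.

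We can therefore add at most $gk$ shifted rows of $K$ to a basis of $V_n\cap\Lambda$ and obtain a basis of a sublattice of finite index in $\Lambda_{n+g}(K)$. The added contrasts have bounded variances. By Hadamard's inequality and (\ref{linear}),
\[
\log D(\Lambda_{n+g}(K))\le\log D(V_n\cap\Lambda)+O(1)\le nk\log c+nh(V)+O(1).
\]
Now (\ref{growth}) gives $\int\log\det(KFK^*)\,dm\le k\log c+h(V)<k\log c$. Hence $S(F)<c$.\eop

\subsubsection*{Three lemmas}

\begin{lemma}\label{kernel}
If $s(\Sigma)>c_d$, there are a finite $b_0$ and a Borel family of laws on $\Z^d$, indexed by $\mu\in\R^d$, with mean $\mu$, covariance matrix $\Sigma$ and support within distance $b_0$ of $\mu$.
\end{lemma}

\noindent\emph{Proof.}
The possible pairs $(EX,EXX^\T)$ form the convex hull of $\{(v,vv^\T):v\in\Z^d\}$. Every symmetric $\Sigma'$ close to $\Sigma$ has $s(\Sigma')>c_d$. So this hull contains a neighborhood of $(\mu,\Sigma+\mu\mu^\T)$, and hence a simplex with this point in its interior. Each vertex of the simplex comes from a finitely supported law. Mixing these laws with barycentric weights gives a continuous choice, with a common finite support, for all means near $\mu$. Cover $[0,1]^d$ by finitely many such neighborhoods, and extend by integer translation.\eop

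\begin{lemma}\label{feedback}
Let $s(\Sigma)>c_d$, let $U$ be unimodular, and let $\Psi(z)=I+\sum_{j\ge1}\Psi_jz^j$ have real square-summable coefficients. Let $(\mu_t)$ be any sequence, and fix the law of a bounded series $Y$. Let $\mathcal P$ be the set of joint laws of $(Y,e)$, with this law of $Y$ and with $|e_t|\le b_0$, such that for every $t$:
\begin{itemize}
\item[(i)] given $Y$ and $(e_u)_{u<t}$, the vector $e_t$ has mean $0$ and covariance matrix $\Sigma$;
\item[(ii)] $X_t:=\mu_t+Y_t+U^{-1}(B)\Psi(B)e_t\in\Z^d$ almost surely.
\end{itemize}
Then $\mathcal P$ is nonempty, convex and weakly compact.
\end{lemma}

\noindent\emph{Proof.}
Put $\nu_t=U(B)(\mu_t+Y_t)$. Condition (ii) for all $t$ says that $\nu_t+\Psi(B)e_t\in\Z^d$ for all $t$. Given (i), this series converges in $L^2$, and the condition is equivalent to
\begin{equation}\label{closed}
E\dist\Bigl(\nu_t+\sum_{j=0}^J\Psi_je_{t-j},\ \Z^d\Bigr)^2\le\sum_{j>J}\tr(\Psi_j\Sigma\Psi_j^\T)\qquad\text{for all }t,J.
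\end{equation}
Condition (i) says that $E(ge_t)=0$ and $E\{g(e_te_t^\T-\Sigma)\}=0$ for all continuous functions $g$ of finitely many conditioning variables. So all the conditions are linear and weakly closed, and the path space is compact. This proves convexity and compactness.

For existence, fix $N$ and put $e_t=0$ for $t\le-N$. For $t>-N$, put $\lambda_t=\nu_t+\sum_{j\ge1}\Psi_je_{t-j}$. Given $Y$ and the past, draw $Z_t$ from the law in Lemma \ref{kernel} with mean $\lambda_t$, and set $e_t=Z_t-\lambda_t$. Then (i) and (\ref{closed}) hold for all $t>-N$. Any weak limit point as $N\to\infty$ belongs to $\mathcal P$.\eop

\begin{lemma}\label{minorant}
If (C) holds and $S(F)>c>0$, there is a spectral density $P\preceq F$ that is a trigonometric polynomial and has $S(P)>c$.
\end{lemma}

\noindent\emph{Proof.}
We may take $\mathcal N$ symmetric. Put $p(\omega)=\prod_{\omega_0\in\mathcal N}\{1-\cos(\omega-\omega_0)\}^l$ for an integer $l>\alpha/2$. For $r>0$, obtain $F_r$ from $F/p$ by truncating the eigenvalues at $r$. Then $F_r=rI$ near $\mathcal N$, so $F_r$ extends to a continuous positive definite function on the circle.

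As $r\to\infty$, $pF_r$ increases to $F$ off $\mathcal N$. By monotone convergence, $\int\log\det(pF_r)\,dm\to\int\log\det F\,dm$. For any $\epsilon>0$, a suitable multiple $P_r$ of a Fej\'er mean of $F_r$ satisfies $(1-\epsilon)F_r\preceq P_r\preceq F_r$. So $P=pP_r\preceq F$, and $\Delta=\int\log(\det F/\det P)\,dm$ can be made arbitrarily small. Applying (\ref{ratio}) at each frequency gives $S(P)\ge e^{-\Delta}S(F)$.\eop

\subsubsection*{Proof of Theorem \ref{main}}
1. By Theorem \ref{minmax}, choose $U$ such that $\Sigma=\Sigma(UFU^*)$ has $s(\Sigma)>c_d$. Write $UFU^*=\Psi\Sigma\Psi^*$ as in (\ref{wold}), and apply Lemma \ref{feedback} with $Y=0$. The series $X_t$ is $\Z^d$-valued with mean $\mu_t$, and $X_t-\mu_t$ has spectral density $U^{-1}\Psi\Sigma\Psi^*(U^{-1})^*=F$.

2. If $c<c_d$, some $\Sigma$ with $s(\Sigma)>c$ is not free. The constant density $F\equiv\Sigma$ is then not free, while $S(F)\ge s(\Sigma)>c$ by Theorem \ref{minmax}.

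3. By Theorem \ref{minmax}, $s(\Gamma_n)<1/(2\pi e)$ for some $n$. By Proposition \ref{volume} in dimension $nd$, the fractional parts of any $n$ consecutive means must lie in a fixed closed set of volume less than $1$. This event has probability less than $1$. It is independent over disjoint blocks of times, so almost surely it fails for some block.\eop

\subsubsection*{Proof of Theorem \ref{counts}}
1. By Lemma \ref{minorant}, choose a trigonometric polynomial $P\preceq F$ with $S(P)>c_d$. We first construct a bounded, centered, strictly stationary real series $Y$ with spectral density $H=F-P$. Put $\sigma^2=\int\tr H\,dm$, and take $Y=0$ if $\sigma=0$. Otherwise draw a frequency $\Omega$ from the law $\sigma^{-2}\tr H\,dm$. Choose a column of $H(\Omega)^{1/2}$ with probability proportional to its squared length, and normalize it to a unit vector $v$. Let $\phi$ be an independent uniform phase, and put
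\[
Y_t=\sqrt2\,\sigma\,{\rm Re}\{e^{i(t\Omega+\phi)}v\}.
\]
Since $E(vv^*\mid\Omega)=H(\Omega)/\tr H(\Omega)$, we get $EY_{t+h}Y_t^\T=\int e^{ih\omega}H\,dm$.

By Theorem \ref{minmax}, choose $U$ such that $\Sigma=\Sigma(UPU^*)$ has $s(\Sigma)>c_d$. In the factorization $UPU^*=\Psi\Sigma\Psi^*$, the matrix $\Psi$ is a polynomial. Apply Lemma \ref{feedback}. By (i), the series $Y$ and $e$ are uncorrelated, so $X_t-\mu_t$ has spectral density $H+P=F$. It is the sum of $Y_t$ and a finite moving average of the $e_t$. Hence it is bounded by a constant that does not depend on $(\mu_t)$.

2. If the mean is constant, the shift maps $\mathcal P$ onto itself. Any limit point of the Ces\`aro averages of the shifts of an element of $\mathcal P$ is a shift-invariant element of $\mathcal P$. Under this law $X$ is strictly stationary.

3. Write $F=P/|a|^2$, where $P$ is now a matrix trigonometric polynomial and $a$ is the determinant of the autoregressive polynomial. Then $a(0)=1$ and $a$ has no zeros in the closed unit disc. Thus $\int\log|a|^2dm=0$, and $S(P)=S(F)>c_d$.

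Choose $U$, $\Sigma$ and a polynomial $\widetilde\Psi$ with $UPU^*=\widetilde\Psi\Sigma\widetilde\Psi^*$ as in part 1. Apply Lemma \ref{feedback} with $Y=0$ and $\Psi=\widetilde\Psi/a$. The series $X_t-\mu$ has spectral density $F$. It is bounded because the coefficients of $\Psi$ are absolutely summable, and we enlarge $b$ to cover this bound.

As in part 2, the shift-invariant elements of $\mathcal P$ form a nonempty compact convex set. Take an extreme point. Under a stationary law, an invariant event agrees almost surely, for every $t$, with an event determined by $(e_u)_{u<t}$. Conditioning on it, or on its complement, therefore preserves stationarity, (i) and (ii). By extremality the event has probability $0$ or $1$. So $e$ is ergodic, and hence so is $X$.\eop

\section*{References}
{\small\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Borichev, A., Sodin, M. \& Weiss, B. (2018) Spectra of stationary processes on $\Z$. In {\it 50 Years with Hardy Spaces}, 141--157. Birkh\"auser.

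Brascamp, H. J. \& Lieb, E. H. (1976) On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\it Journal of Functional Analysis} {\bf 22}: 366--389.

Cantor, D. G. (1963) Power series with integral coefficients. {\it Bulletin of the American Mathematical Society} {\bf 69}: 362--366.

Dadush, D. (2019) On approximating the covering radius and finding dense lattice subspaces. In {\it Proceedings of STOC 2019}, 1021--1026.

D\"uker, M.-C., Lund, R. \& Pipiras, V. (2023) High-dimensional latent Gaussian count time series: Concentration results for autocovariances and applications. arXiv:2301.00491.

Fokianos, K. (2021) Multivariate count time series modelling. arXiv:2103.08028.

Fokianos, K., St\o ve, B., Tj\o stheim, D. \& Doukhan, P. (2020) Multivariate count autoregression. {\it Bernoulli} {\bf 26}: 471--499.

Gray, R. M. \& Stockham, T. G. (1993) Dithered quantizers. {\it IEEE Transactions on Information Theory} {\bf 39}: 805--812.

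Grayson, D. R. (1984) Reduction theory using semistability. {\it Commentarii Mathematici Helvetici} {\bf 59}: 600--634.

Jia, Y., Kechagias, S., Livsey, J., Lund, R. \& Pipiras, V. (2023) Latent Gaussian count time series. {\it Journal of the American Statistical Association} {\bf 118}: 596--606.

Kannan, R. \& Lov\'asz, L. (1988) Covering minima and lattice-point-free convex bodies. {\it Annals of Mathematics} {\bf 128}: 577--602.

Kong, J. \& Lund, R. (2023) Poisson count time series. arXiv:2310.10798.

Kuna, T., Lebowitz, J. L. \& Speer, E. R. (2007) Realizability of point processes. {\it Journal of Statistical Physics} {\bf 129}: 417--439.

Lenstra, A. K., Lenstra, H. W. \& Lov\'asz, L. (1982) Factoring polynomials with rational coefficients. {\it Mathematische Annalen} {\bf 261}: 515--534.

Letwin, B., Reis, V. \& Rothvoss, T. (2026) Strongly log-concave measures and lattices. arXiv:2610.29238.

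Liu, T. \& Yuan, X. (2013) Random rounded integer-valued autoregressive conditional heteroskedastic process. {\it Statistical Papers} {\bf 54}: 645--683.

Liu, T. \& Yuan, X. (2024) Semiparametric mean and variance joint models with Laplace link functions for count time series. arXiv:2404.18421.

Magazinov, A. (2020) A proof of a conjecture by Haviv, Lyubashevsky and Regev on the second moment of a lattice Voronoi cell. {\it Advances in Geometry} {\bf 20}: 117--120.

Regev, O. \& Stephens-Davidowitz, N. (2017) An inequality for Gaussians on lattices. {\it SIAM Journal on Discrete Mathematics} {\bf 31}: 749--757.

Regev, O. \& Stephens-Davidowitz, N. (2024) A reverse Minkowski theorem. {\it Annals of Mathematics} {\bf 199}: 1--49.

Seshadri, C. S. (1958) Triviality of vector bundles over the affine space $K^2$. {\it Proceedings of the National Academy of Sciences} {\bf 44}: 456--458.

Shapira, U. \& Weiss, B. (2016) Stable lattices and the diagonal group. {\it Journal of the European Mathematical Society} {\bf 18}: 1753--1767.

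Stuhler, U. (1976) Eine Bemerkung zur Reduktionstheorie quadratischer Formen. {\it Archiv der Mathematik} {\bf 27}: 604--610.

Wei\ss, C. H. \& Zhu, F. (2024) Mean-preserving rounding integer-valued ARMA models. arXiv:2402.15772.

Wiener, N. \& Masani, P. (1957) The prediction theory of multivariate stochastic processes, I. {\it Acta Mathematica} {\bf 98}: 111--150.

Yamada, M. (1961) Geometrical study of the pair distribution function in the many-body problem. {\it Progress of Theoretical Physics} {\bf 25}: 579--594.

Zamir, R. \& Feder, M. (1996) On lattice quantization noise. {\it IEEE Transactions on Information Theory} {\bf 42}: 1152--1159.

}
\end{document}
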